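# Regret of Bandits with Causal Bounds: A Likelihood-Ratio Approach

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bandit agent that inherits confounded data may be unable to identify its expected rewards, yet still be able to bound them. Zhang and Bareinboim proposed the algorithm B-kl-UCB to exploit such causal bounds. Their main theorem limits the expected number of draws of a sub-optimal arm to $0$, to $4+4e\log\log T$, or to $\log T/KL+\mathcal O(\log\log T/KL)$, depending on how informative the bounds are. We give a short, self-contained proof of this theorem for all reward distributions on $[0,1]$ and all horizons $T\ge3$, with the remainder made explicit. The proof takes two expectations of a log-likelihood ratio, both at deterministic times. It uses no peeling, maximal inequality or optional stopping, and no concentration inequality for the sub-optimal arm.

**Keywords:** Multi-Armed Bandits; Causal Bounds; Regret Analysis

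## 1. INTRODUCTION

Transfer learning aims to shorten an agent's exploration by using the experience of another. When that experience is confounded, it may determine only an interval for the mean of each arm. Zhang and Bareinboim [15] showed how to derive these intervals from a causal model and use them in kl-UCB [2, 4]. Their regret bound [15, Thm. 4] is the subject of this paper.

The proof in [15] delegates both of its probabilistic steps to [2]. The first controls how often the optimal arm is underestimated. It rests on *peeling*: the possible sample sizes are cut into geometric slices, and a maximal inequality is applied to each [3, 4]. The second re-indexes the draws of a sub-optimal arm by stopping times, cuts the resulting series, and bounds its tail by Chernoff's method. In [2, Thm. 1] this route leaves a remainder of order $\sqrt{\log T}$, so the $\log\log T$ remainder stated in [15] needs a further argument.

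Shorter analyses of kl-UCB are known [8], [11, Ch. 10], but they do not give this theorem. They shift the means by a slack $\epsilon$, which makes the remainder a power of $\log T$ and would make the second bound depend on the instance. Later treatments of causal bounds such as [1, 12] clip the ordinary UCB index and do not aim at the Kullback-Leibler constant.

The closest work is that of Honda and Takemura [9, Thm. 5] and Garivier et al. [5], who obtain sharp $\log\log T$ terms for other policies. They bound the divergence from below by a random walk, and then control its first passage over a level, its overshoot, and its later returns. The shortest route to the full theorem that we know from published arguments combines this analysis with peeling. We simplify both halves:

1. For the optimal arm, we integrate one exponential moment bound against $du/u$. This measure is scale invariant, so the random sample size cancels and no slices are needed. The step is an instance of the method of mixtures [10, 13].

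2. For the sub-optimal arm, we keep the linearization of [5, 9], but bound the walk at the horizon on every sample path. One expectation finishes the argument, with no estimate of passage times or returns. The identity used is Wald's [14], in the form familiar from bandit lower bounds [6].

These citations give credit only. The proof invokes none of the cited results.

## 2. PRELIMINARIES

This section fixes the model and defines the function used in both halves of the proof.

### 2.1 Multi-Armed Bandits

Each arm $b\in\{1,\dots,K\}$ has a reward distribution $\nu_b$ on $[0,1]$ with mean $\mu_b$. In round $t$ the agent pulls an arm $A_t$. Given the past and $A_t$, the reward $Y_t$ has law $\nu_{A_t}$. We write $N_b(t)$ and $\hat\mu_b(t)$ for the number of pulls and the average reward of arm $b$ after $t$ rounds. Fix an optimal arm $a^*$, with mean $\mu^*$. The regret is $\sum_b(\mu^*-\mu_b)\,\mathbb E[N_b(T)]$.

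As in [15], the agent is given *causal bounds* $\mu_b\in[l_b,h_b]$ with $0<l_b<h_b<1$. We set $l_{max}=\max_b l_b$.

### 2.2 Likelihood Ratios

The Bernoulli divergence
$$KL(x,\mu)=x\log\frac x\mu+(1-x)\log\frac{1-x}{1-\mu}$$
is non-negative, and continuous on $[0,1]\times(0,1)$. For $x\le\mu$ it is strictly decreasing in $x$ and strictly increasing in $\mu$. For $q\in(0,\mu^*)$ and $y\in[0,1]$, define
$$\ell_q(y)=y\log\frac q{\mu^*}+(1-y)\log\frac{1-q}{1-\mu^*}=KL(y,\mu^*)-KL(y,q).\tag{1}$$
The function $\ell_q$ is affine and decreasing, and $\ell_q(q)=KL(q,\mu^*)$.

## 3. REGRET WITH CAUSAL BOUNDS

We recall the algorithm of [15]. Let $f(t)=\log t+3\log\log t$ for $t\ge3$. Following [2], put $f(1)=f(2)=f(3)$; these initial values play no role in the proof.

> **Algorithm 1: B-kl-UCB [15]**
>
> 1. Discard each arm $b$ with $h_b<l_{max}$. Pull each of the $K'$ surviving arms once.
> 2. For $t\ge K'$, let $A_{t+1}$ be any surviving arm that maximizes $\min\{U_b(t),h_b\}$, where
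> $$U_b(t)=\sup\{\mu\in[0,1]:N_b(t)\,KL(\hat\mu_b(t),\mu)\le f(t)\}.$$

**THEOREM 1** ([15, Thm. 4], with an explicit remainder). *Let $a$ be a sub-optimal arm, and put $d=KL(\mu_a,\mu^*)$ and $c=\log\frac{1-\mu_a}{1-\mu^*}$. For every $T\ge3$, B-kl-UCB satisfies*
$$\mathbb E[N_a(T)]\le\begin{cases}0&\text{if }h_a<l_{max},\\[1mm]4+4e\log\log T&\text{if }l_{max}\le h_a<\mu^*,\\[1mm]\dfrac{\log T}{d}+\dfrac{3\log\log T+c\,(4+4e\log\log T)}{d}&\text{if }h_a\ge\mu^*.\end{cases}$$

Since $\log\log3>0.094$, the last fraction is at most $(3+54c)\log\log T/d$ for all $T\ge3$. This is the term $\mathcal O(\log\log T/KL(\mu_a,\mu^*))$ of [15].

The proof rests on two lemmas, in which we assume that arm $a$ survives. The arm $a^*$ always survives, since $h_{a^*}\ge\mu^*\ge l_{max}$, so $K'\ge2$. By the continuity and monotonicity of $KL$,
$$U_b(t)<\mu^*\iff\hat\mu_b(t)<\mu^*\ \text{ and }\ N_b(t)\,KL(\hat\mu_b(t),\mu^*)>f(t).\tag{2}$$

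We split the rounds in the usual way [2, 15]. Call round $t+1$ *good* if $t\ge\max\{K',4\}$ and $U_{a^*}(t)\ge\mu^*$, and *bad* otherwise. If $a$ is pulled in a good round $t+1$, then
$$\min\{U_a(t),h_a\}\ge\min\{U_{a^*}(t),h_{a^*}\}\ge\mu^*.\tag{3}$$
Let $B$ count the pulls of $a$ in bad rounds up to time $T$.

**LEMMA 1.** $\ \mathbb E[B]\le3+4e\log\log T$.

PROOF. Fix $t\ge\max\{K',4\}$. Write $N=N_{a^*}(t)$, $x=\hat\mu_{a^*}(t)$, $f=f(t)>2$, and $\mathcal E=\{U_{a^*}(t)<\mu^*\}$.

For $q\in(0,\mu^*)$, convexity of the exponential gives, as in Hoeffding [7],
$$e^{\ell_q(y)}\le y\,\frac q{\mu^*}+(1-y)\,\frac{1-q}{1-\mu^*}.$$
The right side has mean $1$ under $\nu_{a^*}$. Since $N\ell_q(x)=\sum_{s\le t}\mathbb I\{A_s=a^*\}\,\ell_q(Y_s)$, conditioning one round at a time gives $\mathbb E[e^{N\ell_q(x)}]\le1$. We deduce that, for every $u>0$,
$$\mathbb E\big[e^{Nu}\,\mathbb I\{\mathcal E,\ Nu\le f\}\big]\le1.\tag{4}$$
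Indeed, on the event in (4), Eq. 2 gives $x<\mu^*$ and $u<KL(x,\mu^*)$. So unless the event is empty, some $q\in(0,\mu^*)$, depending only on $u$, has $KL(q,\mu^*)=u$. On the event we then have $x<q$, hence $\ell_q(x)\ge\ell_q(q)=u$. This proves (4).

Integrate (4) against $du/u$ over $[(f-1)/t,\,f]$. This interval has mass $\log\frac{tf}{f-1}\le\log(2t)$, and it contains $[(f-1)/N,\,f/N]$ because $1\le N\le t$. By Tonelli's theorem and the substitution $v=Nu$,
$$\log(2t)\ \ge\ \mathbb E\Big[\mathbb I\{\mathcal E\}\int_{(f-1)/N}^{f/N}e^{Nu}\,\frac{du}u\Big]=\mathbb P(\mathcal E)\int_{f-1}^{f}e^v\,\frac{dv}v\ \ge\ \mathbb P(\mathcal E)\,\frac{e^{f-1}}f.$$
Now $e^f=t\log^3t$, $f\le\frac52\log t$ and $\log(2t)\le\frac32\log t$. Hence $\mathbb P(\mathcal E)\le4e/(t\log t)$.

The first $\max\{K',4\}$ rounds contain at most three pulls of $a$, since at least $K'-1$ of them go to other arms. Therefore
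$$\mathbb E[B]\le3+\sum_{t=4}^{T-1}\frac{4e}{t\log t}\le3+4e\int_3^T\frac{ds}{s\log s}\le3+4e\log\log T.\qquad\square$$

**LEMMA 2.** $\ d\,\mathbb E[N_a(T)]\le f(T)+c\,(1+\mathbb E[B])$.

PROOF. Put $\ell=\ell_{\mu_a}$ and $S_t=\sum_{s\le t}\mathbb I\{A_s=a\}\,\ell(Y_s)$. Each pull of $a$ adds to $S$ a term that is at most $\ell(0)=c$ and has conditional mean $\ell(\mu_a)=d$. Thus $\mathbb E[S_T]=d\,\mathbb E[N_a(T)]$, and it suffices to show that, on every sample path,
$$S_T\le f(T)+c\,(1+B).\tag{5}$$

If $a$ is pulled in no good round up to $T$, then $S_T\le cB$ and (5) holds. Otherwise, let $t+1\le T$ be the last good round in which $a$ is pulled. Write $x=\hat\mu_a(t)$, so that $S_t=N_a(t)\,\ell(x)$. By (3), $U_a(t)\ge\mu^*$.

- **Case 1.** If $x\ge\mu^*$, then $\ell(x)\le\ell(\mu^*)\le0$ by (1), so $S_t\le0$.
- **Case 2.** If $x<\mu^*$, then (1) and (2) give $S_t\le N_a(t)\,KL(x,\mu^*)\le f(t)$.

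In both cases $S_t\le f(T)$. Rounds $t+1,\dots,T$ contain at most $1+B$ pulls of $a$, each adding at most $c$. This proves (5). $\square$

The theorem follows by combining the lemmas.

PROOF (**Proof of Theorem 1**). If $h_a<l_{max}$, the arm is discarded and never pulled. If $l_{max}\le h_a<\mu^*$, then (3) rules out any pull of $a$ in a good round, so $N_a(T)=B$ and Lemma 1 applies. If $h_a\ge\mu^*$, substitute Lemma 1 into Lemma 2 and divide by $d$. $\square$

**Remark (the constant in the remainder).** The statement in [15] leaves the constant in $\mathcal O(\cdot)$ unspecified. Ours stays bounded as $\mu_a\to\mu^*$, because $c\le(\mu^*-\mu_a)/(1-\mu^*)$.

Its linear growth in $c$ is unavoidable. Fix $T\ge3$ and take two Bernoulli arms with $\mu_a=1-1/T<\mu^*\le h_{a^*}<h_a$. As long as arm $a$ has returned only ones, its clipped index is $h_a$ and it wins every comparison. Hence
$$\mathbb E[N_a(T)]\ge(T-1)(1-1/T)^{T-1}\ge T/5.$$
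Also $d\ge\mu_a\log\mu_a+c/T\ge(c-1)/T$. So $d\,\mathbb E[N_a(T)]\ge(c-1)/5$, where $c\to\infty$ as $\mu^*\to1$ with $T$ fixed.

## 4. CONCLUSION

All three cases of the regret bound for B-kl-UCB follow from elementary properties of the affine function $\ell_q$. For the optimal arm, its exponential has mean at most one, and a single integral turns this into a bound on the bad rounds. For a sub-optimal arm, its sum grows by $KL(\mu_a,\mu^*)$ per pull on average, while the algorithm keeps that sum below $f(T)+c(1+B)$. Comparing the two gives the leading constant and the $\log\log T$ remainder together.
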